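\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,setspace}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\begin{document}
\title{The Value of an Instrument for Welfare Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a binary treatment is selected by threshold crossing, and that a policy maker may collect data with either of two instruments whose first stages are known. We find exactly how many observations from one instrument can be replaced by an observation from the other, simultaneously for all welfare criteria and decision rules, when risk is evaluated at the least favorable pattern of selection. This exchange rate is an explicit function of the two propensity score distributions and is the same at every sample size. It covers treatment mandates and finite menus of encouragements, and it remains attainable under bounds and monotonicity restrictions on the marginal treatment effect. For mandates, one instrument is at least as good as another if and only if, given covariates, its propensity score is a mean-preserving spread of the other's. We also find the exact rate at which observational data can be converted into a randomized experiment with a given bias. Finally, for propensity scores strictly between zero and one, we find the exact cost in observations of dropping threshold crossing, over all decisions about the marginal distributions of potential outcomes. Under full support this cost is unbounded, although those distributions are then identified without the assumption.
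\begin{description}
\item {\bf Keywords:} comparison of experiments, convex order, instrument strength, marginal treatment effects (MTE), minimax regret, treatment choice
\item {\bf JEL Codes:} C14, C26, C44
\end{description}
\end{abstract}

\section{Introduction}

A policy maker who wants to learn whom to treat from data with self-selection needs an instrument, and the quality of the decision depends on which instrument is used. \citet{su} express mean welfare as an integral of the marginal treatment effect (MTE). They bound the regret of empirical welfare maximization when the MTE is identified and can be estimated at a given rate. The contribution of the instrument is hidden in that rate. With a constant effect and homoskedastic errors, this contribution is well understood: precision is proportional to the variance of the propensity score. With unobserved heterogeneity, different instruments move different people, the MTE need not be identified, and it is not evident that instruments can be ranked at all.

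We show that they can be compared exactly. Say that instrument $A$ replaces instrument $B$ at rate $\kappa$ if, in every welfare decision problem, $n$ observations from $A$ do at least as well as $n$ observations from $B$ each of which is kept with probability $\kappa$. First stages are known, and risk is evaluated at the least favorable pattern of selection. Let $U$ be the unobserved resistance to treatment. For policies that mandate treatment, Theorem \ref{thm:main} shows that the largest such rate is
\begin{equation}\label{eq:intro}
\inf_{x,t}\ \min\left\{\frac{\Pr_A(D=1,\,U>t\mid X=x)}{\Pr_B(D=1,\,U>t\mid X=x)},\ \frac{\Pr_A(D=0,\,U<t\mid X=x)}{\Pr_B(D=0,\,U<t\mid X=x)}\right\}
\end{equation}
at every sample size. An instrument is thus valued by how many reluctant people it brings into treatment and how many eager people it keeps out. Both quantities depend on the first stage alone. Above the rate \eqref{eq:intro}, the comparison fails already for minimax regret in mean welfare. The theorem also gives the exact rate when the available policies include encouragements. It uses no support, smoothness or identification condition.

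The proof turns data from $A$ into data from $B$ by discarding observations and adding noise to the instrument. Arbitrary noise would violate threshold crossing. We choose noise whose only effect is to average the MTE over intervals of $U$, repeatedly and in the limit. This changes the MTE but preserves welfare, as well as bounds on the MTE and its monotonicity. It does not preserve polynomial or additively separable specifications, which our results do not cover.

Two further exchange rates connect the MTE framework to its neighbors. Theorem \ref{thm:bias} gives the exact tradeoff between sample size and bias in converting one instrument into another, and in particular into a randomized experiment. Regret bounds for experiments then carry over to endogenous treatments. With finitely many covariate values and some slack, the conversion works with an estimated propensity score and requires no convergence rate for it (Proposition \ref{prop:unknown}). Theorem \ref{thm:mono} gives the exact rate at which an instrument that is only exogenous replaces one that also satisfies threshold crossing, for decisions about the marginal distributions of potential outcomes. If the propensity score has full support and no mass at zero or one, the rate at which the instrument replaces itself is zero. An assumption that adds nothing to identification can therefore be worth more than any fixed multiple of the sample.

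{\bf Relation to the Literature:}
We use the selection model of \citet{hv} and the decision framework of \citet{manski} and \citet{kt}. Besides \citet{su}, welfare analysis with instruments is studied by \citet{aw}, \citet{byam} and \citet{bm}, and for encouragement policies by \citet{cx} and \citet{liu}. These papers take the instrument as given. \citet{kbg} and \citet{zfpz} assess instruments by the classification of compliers or the width of bounds, and a recent preprint \citep{design} studies encouragement designs through the width of identified sets. \citet{rosenthal} ranks experiments when the distribution of the data is known. Those are population criteria, whereas we compare entire risk functions in finite samples. That monotonicity of selection does not narrow bounds on the means or marginal distributions of potential outcomes is shown in various settings by \citet{bp}, \citet{kitagawa} and \citet{bai}. Theorem \ref{thm:mono} shows that the analogous statement about risk is false.

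Comparison by garbling is due to \citet{blackwell}. Versions with nuisance parameters or ambiguity appear in \citet{gd} and \citet{wang}, and \citet{mpst} study sample-size ratios between experiments with two states. Our embedding lemma adapts known tools: the extended convex order of \citet{bj}, the construction of \citet{cw}, and the monotone martingale kernels of \citet{kellerer}; see also \citet{bhs}. To our knowledge, their connection with the MTE and the three exchange rates are new.

{\bf Organization:}
Section \ref{sec:model} sets up the model, and Section \ref{sec:main} states and proves the comparison theorem. Sections \ref{sec:rules} and \ref{sec:ewm} apply it to decision rules and to empirical welfare maximization. Section \ref{sec:mono} values the threshold-crossing assumption. Concluding remarks are in Section \ref{sec:concl}, and the remaining proofs are in the appendix.

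\section{The model}\label{sec:model}

A real outcome $Y$ and a binary treatment $D$ are generated by
$$
Y=DY_1+(1-D)Y_0,\qquad D=1\{U\le\nu(Z)\},
$$
where $Z=(Z_0,X)$ consists of an instrument $Z_0$ and covariates $X$. The covariates take values in a standard Borel space $\mathcal X$ with at least two points, and their distribution is unknown.

\begin{assumption}[Selection and First Stage]\label{assn}
\leavevmode
\begin{enumerate}
\item[(i)] $Z_0$ is independent of $(U,Y_0,Y_1)$ given $X$.
\item[(ii)] $U$ is uniform on $[0,1]$ given $X$.
\item[(iii)] The function $\nu$ and the conditional law of $Z_0$ given $X$ are known.
\end{enumerate}
\end{assumption}

Part (i) strengthens the mean independence in \citet{su}, because we allow criteria other than the mean. Part (iii) corresponds to the known propensity score in \citet{kt}, and is relaxed in Section \ref{sec:unknown}.

Given $X$ and the propensity score $P=\nu(Z)$, the variable $Z_0$ is noise with a known law. We therefore identify an \emph{instrument} with the Borel kernel $A=(A_x)$, where $A_x$ is the law of $P$ given $X=x$. A \emph{structure} $S$ is a law of $(X,U,Y_0,Y_1)$ that satisfies (ii). It is described by the law of $X$ and the measures
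$$
\Gamma_x(p,E)=\Pr(U\le p,\ (Y_0,Y_1)\in E\mid X=x).
$$
Write $Q_{A,S}$ for the law of an observation $(X,P,D,Y)$, and $Q_S(x,p)$ for the law of $(D,Y)$ given $(X,P)=(x,p)$. When outcomes are integrable, $MTE(u,x)=E[Y_1-Y_0\mid U=u,X=x]$.

The policy maker has a \emph{menu} of finitely many interventions. Intervention $j$ leads to treatment if $U\le\pi_j(X)$, where $\pi_j:\mathcal X\to[0,1]$ is a known Borel function. The menu always contains the two \emph{mandates} $\pi_0\equiv0$ and $\pi_1\equiv1$. Any other entry is an encouragement, such as a subsidy. Let $\Pi_x$ be the set of the values $\pi_j(x)$. The \emph{welfare parameter} $\theta(S)$ is the joint law of $X$, $Y_0$, $Y_1$ and the indicators $1\{U\le\pi_j(X)\}$. It determines the distribution of outcomes and take-up under every assignment of interventions based on $X$. When the menu consists of the mandates, $\theta(S)$ is just the law of $(X,Y_0,Y_1)$, and the mean welfare of treating $G\subset\mathcal X$ is
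$$
W(G)=E[Y_0]+E\Big[1\{X\in G\}\int_0^1MTE(u,X)\,du\Big]
$$
by \citet[Theorem 1]{su}.

This integral is unchanged when the MTE is replaced by its average over an interval. We call that operation \emph{ironing} and describe it by a kernel. For $0\le a<b\le1$, let $K_{ab}(p,\cdot)$ be the law on $\{a,b\}$ with mean $p$ if $p\in(a,b)$, and the point mass $\delta_p$ otherwise. With the notation $Kf(p)=\int f(q)K(p,dq)$, the function $K_{ab}f$ is $f$ with its graph over $[a,b]$ replaced by the chord. Let $\mathcal K$ be the closure of the finite products of such kernels, including the identity, under convergence in the 1-Wasserstein distance uniformly in $p$. We say that $K$ \emph{fixes} $\Pi$ if $K(\pi,\cdot)=\delta_\pi$ for all $\pi\in\Pi$.

\begin{lemma}[Ironing]\label{lem:iron}
The set $\mathcal K$ is compact. For each structure $S$ and Borel map $x\mapsto K_x\in\mathcal K$, there is a structure $S^K$ with the same law of $X$ and with $\Gamma^K_x(\cdot,E)=K_x\Gamma_x(\cdot,E)$. It satisfies
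\begin{equation}\label{eq:mix}
Q_{S^K}(x,q)=\int Q_S(x,p)\,K_x(q,dp).
\end{equation}
If $K_x$ fixes $\Pi_x$ for all $x$, then $\theta(S^K)=\theta(S)$. If $u\mapsto MTE(u,x)$ or $u\mapsto E[Y_d\mid U=u,X=x]$ is nondecreasing, is nonincreasing, or lies in a given closed interval under $S$, then the same holds under $S^K$.
\end{lemma}

See Appendix \ref{app:iron} for the proof. We call a class $\mathcal S$ of structures \emph{stable} if $S\in\mathcal S$ and $\theta(S^K)=\theta(S)$ imply $S^K\in\mathcal S$. Any restriction on $\theta$ defines a stable class. Examples are bounded outcomes, monotone treatment response, a margin condition, and a parametric model for $E[Y_1-Y_0\mid X]$. By Lemma \ref{lem:iron}, one may add bounds and monotonicity in $u$, as in \citet{mst}.

\section{The main result}\label{sec:main}

A \emph{decision problem} consists of a stable class $\mathcal S$, a measurable action space and a nonnegative loss $L(\theta,a)$. Decision rules may be randomized. For a given sampling scheme, the \emph{risk function} of a rule $\hat a$ is
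$$
r(\theta,\hat a)=\sup\{E_S\,L(\theta,\hat a):S\in\mathcal S,\ \theta(S)=\theta\}.
$$
The supremum runs only over features of selection that have no bearing on welfare.

An \emph{$(n,\kappa)$-sample} is an i.i.d.\ sample whose size is independently drawn from $\mathrm{Binomial}(n,\kappa)$. We say that $A$ \emph{replaces $B$ at rate $\kappa$ and size $n$} if, in every decision problem and for every rule based on an $(n,\kappa)$-sample from $B$, some rule based on $n$ observations from $A$ has a risk function that is nowhere larger.

Let $\Pi\subset[0,1]$ be finite and contain $0$ and $1$. A \emph{tent} for $\Pi$ is a function on $[0,1]$ that equals one at some $\pi\in\Pi$, falls linearly to zero at points $a<\pi<b$, and vanishes beyond them. The points $a$ and $b$ lie no farther from $\pi$ than its respective neighbors in $\Pi$. For $\pi\in\{0,1\}$ the tent has only one side. Let $\mathcal T(\Pi)$ be the set of tents, and define
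$$
\kappa^*(A,B)=\inf_{x\in\mathcal X}\ \inf_{T\in\mathcal T(\Pi_x)}\frac{\int T\,dA_x}{\int T\,dB_x}.
$$
Here and below, ratios with a zero denominator are omitted. The constant one is a sum of tents, so $\kappa^*\le1$.

Put $p^{(1)}=p$, $p^{(0)}=1-p$ and
$$
c^d_{A,x}(t)=\int(p^{(d)}-t)_+\,A_x(dp).
$$
For the mandate menu the tents are the functions $(p^{(d)}-t)_+/(1-t)$ with $0\le t<1$. In that case $\kappa^*=\inf_{x,d,t}c^d_{A,x}(t)/c^d_{B,x}(t)$, which is \eqref{eq:intro}.

\begin{theorem}[Exchange Rate]\label{thm:main}
Under Assumption \ref{assn}, for any instruments $A$ and $B$, any $n\ge1$ and any $\kappa\in(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\kappa\le\kappa^*(A,B)$.
\item[(b)] There are kernels $K_x\in\mathcal K$ fixing $\Pi_x$, and a randomized map that either discards an observation or changes its value of $P$, with the following property. For every $S$, an observation from $Q_{A,S}$ is kept with probability $\kappa$ and then has law $Q_{B,S^K}$.
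\item[(c)] $A$ replaces $B$ at rate $\kappa$ and size $n$.
\end{enumerate}
For the mandate menu, they are also equivalent to the following.
\begin{enumerate}
\item[(d)] For every stable $\mathcal S$ with outcomes in $[0,1]$ and every class $\mathcal G$ of decision sets, the minimax regret
$$
\inf_{\hat G}\ \sup_{S\in\mathcal S}\ E_S\Big[\sup_{G\in\mathcal G}W(G)-W(\hat G)\Big]
$$
over rules with values in $\mathcal G$ is no larger with $n$ observations from $A$ than with an $(n,\kappa)$-sample from $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Lemma \ref{lem:embed} in Appendix \ref{app:aux}, applied to $\kappa B_x$ and $A_x$, gives a Borel family $K_x\in\mathcal K$ fixing $\Pi_x$ with $\kappa B_xK_x\le A_x$. By disintegration there is a Borel sub-probability kernel $R$ such that
$$
\kappa B_x(dq)\,K_x(q,dp)=A_x(dp)\,R_x(p,dq).
$$
Replace $P$ by a draw from $R_X(P,\cdot)$, and discard the observation with the remaining probability. Given $X=x$, the kept observations have the sub-probability law
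$$
\int_pA_x(dp)R_x(p,dq)\,Q_S(x,p)=\kappa B_x(dq)\int Q_S(x,p)K_x(q,dp)=\kappa B_x(dq)\,Q_{S^K}(x,q),
$$
by \eqref{eq:mix}.

(b)$\Rightarrow$(c). Apply the map to each observation and pass the result to the given rule. The expected loss at $S$ equals that of the given rule at $S^K$. By Lemma \ref{lem:iron} and stability, $S^K$ lies in $\mathcal S$ and has the same welfare parameter.

(c)$\Rightarrow$(a). Suppose that $\kappa\int T\,dB_x>\int T\,dA_x$ for a tent with peak $\pi$ and feet $a,b$. Set $b=1$ if $\pi=1$, and $a=0$ if $\pi=0$. The model is symmetric under
\begin{equation}\label{eq:sym}
(U,P,D,Y_0,Y_1,\pi_j)\mapsto(1-U,1-P,1-D,Y_1,Y_0,1-\pi_j),
\end{equation}
so we may assume that $\Delta=\pi-a\ge b-\pi$. Let $\gamma=\Delta/(b-\pi)$ if $\pi<1$, and $\gamma=1$ otherwise. Thus $\gamma\ge1$.

Consider two equally likely structures with $X\equiv x$ and $Y_0\equiv0$. Under $S_1$ we have $Y_1=1\{a<U\le\pi\}$, and under $S_0$ we have $Y_1=1\{\pi<U\le b\}$. One action gains nothing. The other gains $1$ at $\theta(S_1)$ and $-\gamma$ at $\theta(S_0)$, so its prior expected gain is nonpositive.

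Let $M_i(p)=\Pr(U\le p,Y_1=1)$ under an arbitrary structure with welfare parameter $\theta(S_i)$. That parameter determines $M_i(\pi)$ and $M_i(1)$, and $M_i$ is nondecreasing and 1-Lipschitz. Hence
$$
M_1(p)\ge\min\{\Delta,(p-a)_+\},\qquad M_0(p)\le\min\{b-\pi,(p-\pi)_+\}.
$$
It follows that $M_1-\gamma M_0\ge\Delta T$, with equality at $(S_1,S_0)$. With one observation from $B$, taking the second action when $Y=1$ therefore has a worst-case gain whose prior mean is at least $\frac\Delta2\int T\,dB_x$.

With one observation from $A$ under $(S_1,S_0)$, the signed measure $Q_{S_1}(x,p)-\gamma Q_{S_0}(x,p)$ gives the values $(D,Y)=(1,1)$, $(1,0)$ and $(0,0)$ the masses
$$
\Delta T(p),\qquad(1-\gamma)p-\Delta T(p)\le0,\qquad(1-\gamma)(1-p)\le0.
$$
No rule has prior expected gain above $\frac\Delta2\int T\,dA_x$. Lemma \ref{lem:dilute} in Appendix \ref{app:aux} now shows that (c) fails for every $n$.

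(c)$\Rightarrow$(d). Regret is a nonnegative function of $\theta$ and the action.

(d)$\Rightarrow$(a). If (a) fails, then by \eqref{eq:sym} we may assume that $\kappa c^1_{B,x}(t)>c^1_{A,x}(t)$ for some $x$ and $t<1$. Take $x'\ne x$ and $\mathcal G=\{\emptyset,\{x\}\}$. Let $\mathcal S$ contain all structures with the following properties, for some $w\in[0,1]$ and $s\in\{0,1\}$. The covariate equals $x$ with probability $w$ and equals $x'$ otherwise. Both potential outcomes equal $1/2$, except that $Y_1=s$ with probability $1-t$ given $X=x$. This class is stable, and the wrong decision costs $w(1-t)/2$.

An observation from $A$ has $Y\ne1/2$, and so reveals $s$, with probability at least $wc$, where $c=c^1_{A,x}(t)$. Equality holds when the people with $Y_1=s$ are those with $U>t$. In that case a sample with no revealing observation has the same law for both values of $s$. It is therefore optimal to follow a revealing observation and otherwise toss a coin. The minimax regret is
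\begin{equation}\label{eq:exact}
\frac{1-t}{4}\max_{0\le w\le1}w(1-wc)^n.
\end{equation}
For an $(n,\kappa)$-sample from $B$, the same formula holds with $c=\kappa c^1_{B,x}(t)$. It is strictly decreasing in $c$, so (d) fails.
\end{proof}

Condition (a) does not involve $n$, so large samples permit no better rate than a single observation does. This is special to the present model: for general experiments, dominance in large samples is strictly weaker than dominance with one observation \citep{mpst}. Note also that $\kappa^*$ is the best rate that serves all decision problems at once. A particular loss, or a particular class $\mathcal S$, may admit a higher one.

\section{Applications to statistical decision rules}\label{sec:rules}

\subsection*{Minimax regret rules}

Take the mandate menu, and let $R_n(A)$ be the minimax regret in Theorem \ref{thm:main}(d) with $n$ observations from $A$. The exchange rate is also a sharp threshold for samples of fixed size.

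\begin{corollary}\label{cor:regret}
Suppose that Assumption \ref{assn} holds. If $0<\kappa<\kappa^*(A,B)$, then for every $n$ and every $(\mathcal S,\mathcal G)$ as in Theorem \ref{thm:main}(d),
$$
R_n(A)\le R_{\lfloor\kappa n\rfloor}(B)+e^{-2n(\kappa^*-\kappa)^2}.
$$
If $\kappa>\kappa^*(A,B)$, there is such a pair, not depending on $n$, with $\lim_nR_{\lfloor\kappa n\rfloor}(B)/R_n(A)<1$.
\end{corollary}

The proof is in Appendix \ref{app:cor}. The rate has a geometric form. Let
$$
\mathcal R_{A,x}=\big\{\big(E[f(P)(1-D)\mid X=x],\,E[f(P)D\mid X=x]\big):0\le f\le1\big\}.
$$
This is the ROC region, without normalization of the axes, for predicting treatment from the instrument. Its support function is $(\alpha,\beta)\mapsto\int(\alpha(1-p)+\beta p)_+A_x(dp)$. These integrands include all tents for $\{0,1\}$ and are nonnegative combinations of them. Hence $\kappa^*$ is the largest $\kappa$ such that $\kappa\mathcal R_{B,x}\subset\mathcal R_{A,x}$ for all $x$. In particular, $\kappa^*=1$ if and only if every $A_x$ is a mean-preserving spread of $B_x$. An instrument is thus more informative about welfare exactly when it has the same take-up rates and is more informative about treatment in Blackwell's sense.

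For example, let $A_x$ be uniform on $[0,1]$ and let $B_x=\frac12(\delta_e+\delta_{1-e})$ with $0<e\le1/4$. Thus $B$ is an experiment with noncompliance $e$ in each arm. The ratio $c^d_{A,x}(t)/c^d_{B,x}(t)$ is at least one for $t<e$, and equals $(1-t)^2/(1-t-e)$ for $e\le t<1-e$. This gives $\kappa^*(A,B)=4e$, while $\kappa^*(B,A)=0$. At $e=0.1$, the propensity score of $B$ has almost twice the variance of that of $A$. Yet five observations from $A$ replace two from $B$, and no multiple of the sample lets $B$ replace $A$.

\subsection*{Bayes rules}

Suppose that the policy maker has a finitely supported prior on $\theta$ and guards against the worst pattern of selection. She then minimizes the prior mean of $r(\theta,\hat a)$. The proof of (c)$\Rightarrow$(a) uses a prior of this kind, so $\kappa^*$ is the exact rate for these rules too, for every menu. A prior on entire structures is not covered. Part (b) compares such a prior only with its image under ironing.

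\subsection*{Rules that choose the design}

Suppose that an experimenter can give a person with covariates $x$ any propensity score in $[\underline p(x),\overline p(x)]$, where the endpoints are Borel functions. The choice may depend on all earlier observations.

\begin{corollary}\label{cor:design}
For every such design and every decision rule, there are a design that uses only the values $\underline p(x)$, $\overline p(x)$ and the points of $\Pi_x$ between them, and a rule, with the same sample size and a risk function that is nowhere larger. This holds for every stable class and every loss.
\end{corollary}

This is also proved in Appendix \ref{app:cor}. For mandates, the two extreme encouragements suffice. Although welfare is an integral of the MTE, tracing out the MTE with intermediate encouragements never improves the risk function.

\section{Applications to empirical welfare maximization}\label{sec:ewm}

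From now on the menu consists of the mandates. A randomized experiment is the instrument $B_x=\frac12(\delta_0+\delta_1)$. By Theorem \ref{thm:main}, an instrument can replace it at a positive rate only if its propensity score has atoms at zero and one. We therefore allow some bias.

\subsection{Conversion with a known first stage}

Call $S'$ \emph{$\epsilon$-close} to $S$ if it has the same law of $X$ and if, for $d=0,1$, the two conditional laws of $Y_d$ given $X$ are almost surely within $\epsilon$ in total variation. An \emph{$\epsilon$-conversion of $A$ into $B$ at rate $\kappa$} is a randomized map of the whole sample with the following property. For every $S$, it turns $n$ observations from $Q_{A,S}$ into an $(n,\kappa)$-sample from $Q_{B,S'}$, for some $S'$ that is $\epsilon$-close to $S$.

\begin{theorem}[Sample Size and Bias]\label{thm:bias}
Under Assumption \ref{assn}, for any $n\ge1$, $\epsilon\in[0,1)$ and $\kappa\in(0,1]$, an $\epsilon$-conversion of $A$ into $B$ at rate $\kappa$ exists if and only if
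$$
\kappa\le\kappa_\epsilon(A,B)=\min\left\{1,\ \inf_{x,\,d}\ \inf_{0\le t\le1}\frac{c^d_{A,x}(t)}{c^d_{B,x}(t+\epsilon)}\right\}.
$$
The conversion can be chosen so that every outcome it reports is an observed outcome or zero.
\end{theorem}

Appendix \ref{app:bias} contains the proof. Any rule designed for experiments can be applied to the converted data.

\begin{corollary}\label{cor:ewm}
Suppose that Assumption \ref{assn} holds, that outcomes lie in $[0,1]$, and that $\kappa_\epsilon>0$ when $B$ is the randomized experiment. Let welfare be a function of the law of the realized outcome that is $\ell$-Lipschitz in total variation. Then the worst-case regret of any rule applied to the converted data exceeds its worst-case regret in an experimental $(n,\kappa_\epsilon)$-sample by at most $2\ell\epsilon$. In particular, for mean welfare and a countable class $\mathcal G$ of VC dimension $v\ge1$, empirical welfare maximization on the converted data has regret at most
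$$
2\epsilon+C\sqrt{v/(\kappa_\epsilon n)},
$$
where $C$ is a universal constant.
\end{corollary}

The proof is in Appendix \ref{app:cor}. The bound does not require the MTE to be identified or estimated.

\subsection{Conversion with an unknown first stage}\label{sec:unknown}

In \citet[Proposition 1]{su}, the convergence rate of the estimated propensity score enters the regret bound. For conversion, a fixed level of accuracy is enough when covariates are discrete and the condition of Theorem \ref{thm:bias} holds with slack.

\begin{proposition}\label{prop:unknown}
Let $\mathcal X$ be finite and let Assumption \ref{assn}(i)--(ii) hold. Fix an instrument $B$ and numbers $\epsilon\in[0,1)$, $\gamma,w>0$ and $0<\kappa\le1-\gamma$. There are constants $\delta,c,C>0$ depending only on $(\gamma,w)$, and a procedure that uses $(B,\epsilon,\gamma,\kappa)$, a function $\hat\nu$ with values in $[0,1]$ and $n$ observations of $(Z,D,Y)$, with the following property. Suppose that $\min_x\Pr(X=x)\ge w$, that $\sup_z|\hat\nu(z)-\nu(z)|\le\delta$, and that the unknown instrument $A$ satisfies
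\begin{equation}\label{eq:slack}
c^d_{A,x}(t)\ge\kappa\,c^d_{B,x}(t+\epsilon)+\gamma\qquad\text{whenever $t\ge0$ and }c^d_{B,x}(t+\epsilon)>0.
\end{equation}
Then the law of the output is within $Ce^{-cn}$ in total variation of a mixture of laws of $\lfloor\kappa n\rfloor$ i.i.d.\ observations from $Q_{B,S'}$, where every $S'$ is $\epsilon$-close to $S$.
\end{proposition}

We prove this in Appendix \ref{app:unknown}. Condition \eqref{eq:slack} holds for some $\gamma$ if $\kappa<\kappa_{\epsilon'}$ for some $\epsilon'<\epsilon$. It holds with $\epsilon=0$ if $\kappa<\kappa^*$ and the support of each $B_x$ lies in the interior of the convex hull of the support of $A_x$. Suppose that $\hat\nu$ comes from an independent sample, and that the loss lies in $[0,1]$ and depends on the laws of $(X,Y_0)$ and $(X,Y_1)$. Relative to an exact conversion, estimating the first stage then adds at most $\Pr(\sup_z|\hat\nu-\nu|>\delta)+Ce^{-cn}$ to the risk bound, and $\delta$ does not shrink with $n$.

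\section{The value of threshold crossing}\label{sec:mono}

If the support of the propensity score reaches zero and one, the laws of $(X,Y_0)$ and $(X,Y_1)$ are identified from exogeneity alone. One might conclude that the threshold-crossing model behind the MTE is dispensable for decisions about these laws. We now measure what is lost by dropping it.

An \emph{exogenous model} for $A$ is any law of $(X,P,D,Y_0,Y_1)$ under which, given $X$, the score $P$ has law $A_X$ and is independent of $(Y_0,Y_1)$, and $\Pr(D=1\mid X,P)=P$. In this section, $\theta$ denotes the pair of laws of $(X,Y_0)$ and $(X,Y_1)$, and a decision problem restricts nothing but $\theta$. We say that $A$ \emph{replaces $B$ without threshold crossing} if the definition in Section \ref{sec:main} holds when the risk under $A$ is the supremum over exogenous models with parameter $\theta$. The risk under $B$ remains the supremum over structures.

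Define
$$
a^d_x(r)=\sup\Big\{s\in[0,1]:\int_{\{p^{(d)}\ge s\}}p^{(d)}A_x(dp)\ge r\Big\},\qquad\sup\emptyset=0.
$$
Thus $a^1_x(r)$ is the propensity score reached after counting off a mass $r$ of treated people from the top. Let $\bar b^d_x$ be the largest value of $p^{(d)}$ on the support of $B_x$.

\begin{theorem}[Threshold Crossing]\label{thm:mono}
Suppose that both first stages are known and that $A_x(\{0,1\})=0$ for all $x$. For any $n\ge1$ and $\kappa\in(0,1]$, the instrument $A$ replaces $B$ without threshold crossing, at rate $\kappa$ and size $n$, if and only if
\begin{equation}\label{eq:mono}
\int_0^{\bar b^d_x}\frac{du}{a^d_x\big(\kappa\,c^d_{B,x}(u)\big)}\le1\qquad\text{for all $x$ and }d=0,1,
\end{equation}
where $1/0=\infty$.
\end{theorem}

The proof is in Appendix \ref{app:mono}. Taking $B=A$ isolates the value of the assumption.

\begin{corollary}\label{cor:mono}
Let $B=A$ in Theorem \ref{thm:mono}.
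\begin{enumerate}
\item[(i)] If each $A_x$ has two support points $p_L(x)<p_H(x)$, the largest rate is
$$
\inf_x\min\{\Pr(P=p_H(x)\mid D=1,X=x),\ \Pr(P=p_L(x)\mid D=0,X=x)\}.
$$
\item[(ii)] If the support of some $A_x$ contains $0$ or $1$, no positive rate is attainable.
\end{enumerate}
\end{corollary}

With a binary instrument, the loss is governed by the shares of treated and untreated people who acted against the instrument. Part (ii) includes continuous propensity scores with full support, the leading case in which the MTE is nonparametrically identified. For every $\kappa>0$ there is then a decision problem in which a fraction $\kappa$ of the sample, together with threshold crossing, gives a guarantee that the full sample cannot give without it. The problems we construct concern the distribution of a potential outcome. We do not claim a gap of this size for regret in mean welfare.

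\section{Conclusion}\label{sec:concl}

The representation of welfare as an integral of the MTE has a consequence beyond identification: welfare is invariant under ironing. With known first stages and least favorable selection, this invariance accounts for every uniform comparison between two threshold-crossing instruments, and it yields an exact measure of their relative strength in any sample. Related arguments give exact rates for conversion into an experiment and for dispensing with threshold crossing. We have not treated smoothness or separability restrictions on the MTE, or unknown first stages with continuous covariates.

{\singlespacing
}

\appendix
\section{Proofs}

A \emph{chain} is a family of measures indexed by $p\in[0,1]$, nondecreasing in $p$, in which the member with index $p$ has mass $p$. Every chain on $\mathbb R^k$ has the form $\Pr(U\le p,V\in\cdot)$ for a uniform $U$ and a random vector $V$. Indeed, evaluating it on lower orthants gives a joint distribution function.

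A structure has the two marginal chains
$$
\Gamma^1_x(p)=\Pr(U\le p,\,Y_1\in\cdot\mid X=x),\qquad\Gamma^0_x(p)=\Pr(1-U\le p,\,Y_0\in\cdot\mid X=x),
$$
and $\Pr(D=d,Y\in\cdot\mid X=x,P=p)=\Gamma^d_x(p^{(d)})$. Conversely, any two chains that are measurable in $x$ arise from a structure: make $Y_0$ and $Y_1$ independent given $(X,U)$.

\subsection{Proof of Lemma \ref{lem:iron}}\label{app:iron}
\begin{proof}
Replacing part of a graph by its chord fixes affine functions and preserves monotonicity and convexity of continuous functions. These properties pass to products and limits. A function $f$ is 1-Lipschitz if and only if both $p+f(p)$ and $p-f(p)$ are nondecreasing. So every $K\in\mathcal K$ preserves 1-Lipschitz functions, which means that $p\mapsto K(p,\cdot)$ is 1-Lipschitz in the Wasserstein distance. Compactness follows from the Arzel\`a--Ascoli theorem.

Each $\Gamma_x(\cdot,E)$ is continuous and nondecreasing, and $\Gamma_x(p,\mathbb R^2)=p$. Hence $K_x\Gamma_x$ is a chain and defines $S^K$. Equation \eqref{eq:mix} holds because $Q_S(x,p)$ is a linear function of $\Gamma_x(p,\cdot)$ and $\Gamma_x(1,\cdot)$, and $K_x(1,\cdot)=\delta_1$. The parameter $\theta$ is determined by the law of $X$ and the measures $\Gamma_x(\pi,\cdot)$, $\pi\in\Pi_x$, so it is preserved when $K_x$ fixes $\Pi_x$.

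Finally, $M(p)=\int_0^pMTE(u,x)\,du$ is replaced by $K_xM$. The MTE is monotone if and only if $M$ is convex or concave. It lies in $[l,h]$ if and only if $M(p)-lp$ and $hp-M(p)$ are nondecreasing. These properties are preserved, and the same argument applies to each $Y_d$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:regret}--\ref{cor:mono}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:regret}]
Apply Theorem \ref{thm:main}(b) at rate $\kappa^*$ and use the first $\lfloor\kappa n\rfloor$ kept observations. By Hoeffding's inequality, too few are kept with probability at most $e^{-2n(\kappa^*-\kappa)^2}$. Regret is at most one, which gives the first claim. For the second, take the problem in the proof of (d)$\Rightarrow$(a). For $c>0$ we have $\max_ww(1-wc)^n\sim1/(ecn)$, and for $c=0$ the maximum is one. By \eqref{eq:exact}, the ratio tends to $c^1_{A,x}(t)/(\kappa c^1_{B,x}(t))<1$.
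\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:design}]
Let $K_x$ be the product of the kernels $K_{ab}$ over consecutive permitted values $a<b$. It fixes $\Pi_x$. Whenever the original design calls for $q$, administer a draw from $K_x(q,\cdot)$ and record $q$. By \eqref{eq:mix} and induction over the observations, the recorded history under $S$ has the law of the original history under $S^K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ewm}]
For every $G$, the laws of the realized outcome under $S$ and $S'$ are within $\epsilon$ in total variation. So the two regrets of any decision differ by at most $2\ell\epsilon$. Mean welfare has $\ell=1$. By \citet[Theorem 2.1]{kt}, empirical welfare maximization in a randomized experiment with $N\ge1$ observations, assignment probability $1/2$ and outcomes in $[0,1]$ has regret at most a universal multiple of $\sqrt{v/N}$. For all $N\ge0$ its regret is therefore at most a universal multiple of $\sqrt{v/(N+1)}$. Now use Jensen's inequality and $E[1/(N+1)]\le1/(\kappa_\epsilon n)$.
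\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mono}]
In (i), $a^1_x\le p_H=\bar b^1_x$ at positive arguments. So \eqref{eq:mono} holds for $d=1$ if and only if the denominator equals $p_H$ almost everywhere, that is, if and only if $\kappa\int p\,dA_x\le p_HA_x(\{p_H\})$. The case $d=0$ is symmetric. In (ii), $\bar b^d_x=1$ for some $(x,d)$, while $a^d_x(r)<1$ for all $r>0$ because $A_x(\{0,1\})=0$. The integral exceeds one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bias}}\label{app:bias}
\begin{proof}
\emph{Sufficiency.} Let $\mu_x$ be the image of $\kappa B_x$ under $q\mapsto(q-\epsilon)_+$. By Lemma \ref{lem:embed}(ii), there are $K_x\in\mathcal K$ with $\mu_xK_x\le A_x+\delta_0$. Define the chain
\begin{equation}\label{eq:chain}
\tilde\Gamma^1_x(q)=\min\{q,\epsilon\}\,\delta_0+(K_x\Gamma^1_x)\big((q-\epsilon)_+\big).
\end{equation}
Both $\tilde\Gamma^1_x(1)$ and $\Gamma^1_x(1)$ dominate $(K_x\Gamma^1_x)(1-\epsilon)$, which has mass $1-\epsilon$. They are therefore within $\epsilon$ in total variation. Define $\tilde\Gamma^0_x$ symmetrically, and let $S'$ be a structure with these chains and the original law of $X$.

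On $\{p>0\}$, write $\kappa B_x(dq)K_x((q-\epsilon)_+,dp)=A_x(dp)R_x(p,dq)$ for a sub-probability kernel $R$. Apply $R$ to the treated observations. Since $\Gamma^1_x(0)=0$, the result has law $\kappa B_x(dq)$ times the second term of \eqref{eq:chain}. Treat the untreated observations symmetrically.

What is still missing from $\kappa Q_{B,S'}$, given $X=x$, is the known measure $\kappa B_x(dq)\min\{q^{(d)},\epsilon\}$ on the records $(P,D,Y)=(q,d,0)$. Call its total mass $s(x)$. An observation has so far been discarded with probability $1-\kappa+s(x)\ge s(x)$. We can thus supply the missing part by overwriting a known fraction of the discarded observations.

\emph{Necessity.} Fix $x$ and $t$. For $y\in(0,1]$, let $S_y$ have $X\equiv x$, $Y_0\equiv0$ and $Y_1=y1\{U>t\}$. With probability $(1-c^1_{A,x}(t))^n$ all observed outcomes are zero. On this event the law of the output does not depend on $y$. Under one fixed law on finite samples, only countably many values occur as an outcome with positive probability. Hence, for some $y$, the output under $S_y$ omits the value $y$ with probability at least $(1-c^1_{A,x}(t))^n$.

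If $S'$ is $\epsilon$-close to $S_y$, then $\Pr(Y_1=y)\ge1-t-\epsilon$ under $S'$. So $\Pr(U\le q,Y_1=y)\ge(q-t-\epsilon)_+$. An $(n,\kappa)$-sample from $Q_{B,S'}$ omits $y$ with probability at most $(1-\kappa c^1_{B,x}(t+\epsilon))^n$. It follows that $\kappa c^1_{B,x}(t+\epsilon)\le c^1_{A,x}(t)$. The case $d=0$ follows from \eqref{eq:sym}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:unknown}}\label{app:unknown}
\begin{proof}
Let $\eta=1/k\le\gamma$, where the integer $k$ is large and depends only on $\gamma$, and let $\delta=\eta^2/3$. Divide $[0,1]$ into $k^2$ intervals of equal length. Use $\lfloor\eta n\rfloor$ observations as a pilot sample. By Hoeffding's inequality, except with probability $Ce^{-cn}$, the pilot frequencies estimate $\Pr(D=d,\hat\nu(Z)\in I\mid X=x)$ within $\eta^5$ for all $d$, $x$ and unions $I$ of these intervals. Condition on such a pilot sample. We describe the treated arm at one value of $x$, and all probabilities in Steps 1 and 2 are conditional on $X=x$. The untreated arm is symmetric.

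\emph{Step 1: an exact chain.} Delete every $k$th interval, choosing the offset so that the deleted intervals have pilot frequency at most $\eta$. The remaining runs form at most $k+1$ bins of length at most $\eta$. Drop each bin for which the pilot frequency $\hat m_j$ of being treated and in the bin is below $\eta^2$. Number the remaining bins $j=1,2,\dots$ from left to right. The probability of being treated and in no remaining bin is $O(\eta)$.

Let $m_j$ be the probability estimated by $\hat m_j$. Let $p_j$ be the probability of treatment in bin $j$, let $\hat p_j$ be its pilot estimate, and let $H_j$ be the law of $Y$ among the treated in that bin. For large $k$, both $|\log(\hat p_j/p_j)|$ and $|\log(\hat m_j/m_j)|$ are at most $\eta^2$. The bins are more than $2\delta$ apart, so they order the true values of $\nu$ correctly. Hence $p_j$ is strictly increasing, and $p_jH_j=E[\Gamma^1_x(\nu(Z))\mid\text{bin }j]$ is nondecreasing and bounded by $\Gamma^1_x(1)$. Set
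$$
t_j=\hat p_j\exp\{-2\eta^2(k+2-j)\}.
$$
Then $t_j/p_j$ is nondecreasing in $j$ and lies in $[e^{-3\eta},1)$. Linear interpolation between the measures $0$ at $0$, $t_jH_j$ at $t_j$, and $\Gamma^1_x(1)$ at $1$ therefore gives a chain $\underline\Gamma$.

\emph{Step 2: embedding.} Define the known measure $\lambda=(1-3\eta)\sum_j(\hat m_j/t_j)\delta_{t_j}$. Its mass at $t_j$ is at least $1-O(\eta)$ times the probability of bin $j$, and $\nu\le t_j+O(\eta)$ on that bin. Outside the bins use $(\nu-t)_+\le\nu$. This gives $\int(p-t)_+\lambda(dp)\ge c^1_{A,x}(t)-O(\eta)$ for $t\ge0$, with an absolute constant. For large $k$, \eqref{eq:slack} implies $\int(p-t)_+\lambda(dp)\ge\kappa c^1_{B,x}(t+\epsilon)$ for all $t\ge0$.

With $\mu_x$ as in Appendix \ref{app:bias}, Lemma \ref{lem:embed}(ii) gives $K_x$ such that $\mu_xK_x\le\lambda+\delta_0$. Define $S'$ by \eqref{eq:chain} with $\underline\Gamma$ in place of $\Gamma^1_x$, and symmetrically for $d=0$. It is $\epsilon$-close to $S$.

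\emph{Step 3: sampling.} Take the covariates of the first $\lfloor\kappa n\rfloor$ observations outside the pilot sample. For each, draw $q$ from $B_x$ and a treatment from Bernoulli$(q)$. If the treatment is one, report the outcome zero with probability $\min\{q,\epsilon\}/q$, and select bin $j$ with probability $t_jK_x((q-\epsilon)_+,\{t_j\})/q$. These probabilities sum to one for $B_x$-almost every $q>0$. If bin $j$ is selected, report the next unused outcome of a treated non-pilot observation with the same $x$ in that bin.

Given the covariates, treatments and bins of the non-pilot observations, these outcomes are independent with laws $H_j$. If each supply were continued by independent draws from $H_j$, the output would be exactly i.i.d.\ from $Q_{B,S'}$. The demand for bin $j$ is binomial with mean at most $(1-3\eta)\hat m_jn\Pr(X=x)$. The supply is binomial with mean at least $(1-2\eta)\hat m_jn\Pr(X=x)$. The means differ by at least $\eta^3wn$. By Hoeffding's inequality and a union bound, some supply runs out with probability at most $Ce^{-cn}$. If any step cannot be completed, the procedure reports an arbitrary sample.
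\end{proof}

\subsection{Proof of Theorem \ref{thm:mono}}\label{app:mono}
\begin{proof}
We treat $d=1$; the other case follows from \eqref{eq:sym}. We omit $x$ and $d$ from the notation and write $c=c^1_{B,x}$.

\emph{Sufficiency.} Let $m=\int p\,dA$. Condition \eqref{eq:mono} implies $\kappa c(0)\le m$. It also implies $\bar b<1$, because $a(r)<1$ for $r>0$. Fix an exogenous model. Let $F$ be the law of $Y_1$, and let $H_p$ be its law given $D=1$ and $P=p$. Exogeneity gives $pH_p\le F$ for $A$-almost every $p$.

Give each treated observation the rank $\rho=\int_{(P,1]}p\,dA+VPA(\{P\})$, where $V$ is an independent uniform variable. On $\{D=1\}$, the rank has density one on $(0,m)$, and $P=a(\rho)$ almost surely. Keep the observation if $\rho<\kappa c(0)$, and solve $\kappa c(u)=\rho$ for $u\in(0,\bar b)$. Since $c'(u)=-B((u,1])$ almost everywhere, $u$ has density $\kappa B((u,1])$. Replace $P$ by a draw $q$ from $B$ conditioned on $(u,1]$. The kept treated observations then have law
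$$
\kappa B(dq)\,\tilde\Gamma(q),\qquad\text{where }\tilde\Gamma(q)=\int_0^qH_{a(\kappa c(u))}\,du\quad\text{for }q\le\bar b.
$$
By \eqref{eq:mono} and $H_p\le F/p$, we have $\tilde\Gamma(\bar b)\le F$. So $\tilde\Gamma$ extends linearly to a chain with $\tilde\Gamma(1)=F$. Doing the same for the untreated turns $n$ observations into an $(n,\kappa)$-sample from $Q_{B,S'}$, for a structure $S'$ with the same $\theta$. This proves sufficiency.

\emph{Necessity.} Suppose that the integral in \eqref{eq:mono} exceeds one.

\emph{Step 1: a finite inequality.} For $J\ge2$, let $p_j=j/J$ and $m_j=\int_{(p_{j-1},p_j]}p\,dA$. Among the intervals $[0,p_1],(p_1,p_2],\dots,(p_{J-1},1]$, let $I_1,\dots,I_{\bar l}$ be those of positive $B$-mass, from left to right. Let $\beta_l=B(I_l)$ and $\sigma_l=\sum_{k\ge l}\beta_k$. Let $b_l$ be the mean of $B$ conditioned on $I_l$, and put $b_0=0$. Let $\mathcal Z$ be the polytope of arrays $z_{lj}\ge0$ with $\sum_jz_{lj}=b_l-b_{l-1}$ for every $l$. We claim that, for some $J$, no $z\in\mathcal Z$ satisfies
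\begin{equation}\label{eq:lp}
\kappa\sum_l\sigma_lz_{lj}\le m_j\ \text{ for all }j,\qquad\sum_{l,j}z_{lj}/p_j\le1.
\end{equation}

Given a solution, assign a label $j(u)$ to each $u\in(0,b_{\bar l}]$ so that label $j$ occupies length $z_{lj}$ of $(b_{l-1},b_l]$. Let $c_J(u)=\sum_l\beta_l(b_l-u)_+$. The function $-c_J'$ equals $\sigma_l$ on $(b_{l-1},b_l)$ and is nonincreasing. If $N(s)$ is the length of $\{u:p_{j(u)}\ge s\}$, then
$$
\kappa c_J\big(b_{\bar l}-N(s)\big)\le\kappa\int_{\{p_{j(u)}\ge s\}}(-c_J'(u))\,du\le\sum_{j:\,p_j\ge s}m_j\le\int_{\{p\ge s-1/J\}}p\,dA.
$$
For every $s$, therefore, $a(\kappa c_J(u))+1/J\ge s$ on a set of length at least $N(s)$. Consequently,
$$
\int_0^{b_{\bar l}}\frac{du}{a(\kappa c_J(u))+1/J}\le\int_0^{b_{\bar l}}\frac{du}{p_{j(u)}}\le1.
$$
As $J\to\infty$, we have $c_J\to c$ and $b_{\bar l}\to\bar b$. The monotone function $a$ has countably many discontinuities, and $c$ is strictly decreasing on $(0,\bar b)$. So the integrand converges almost everywhere. If \eqref{eq:lp} were solvable for every $J$, Fatou's lemma would give \eqref{eq:mono}. This proves the claim.

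Fix such a $J$. The vectors $\big((\kappa\sum_l\sigma_lz_{lj}-m_j)_j,\ \kappa(\sum_{l,j}z_{lj}/p_j-1)\big)$, $z\in\mathcal Z$, form a compact convex set that misses the nonpositive orthant. Hence some $(\psi_1,\dots,\psi_J,\lambda)\ge0$ has a positive inner product with all of them. Minimizing over $\mathcal Z$ gives
\begin{equation}\label{eq:dual}
\kappa V_B>\sum_j\psi_jm_j,\quad\text{where}\quad V_B=\sum_lh_l(b_l-b_{l-1})-\lambda,\quad h_l=\min_j\Big\{\sigma_l\psi_j+\frac{\lambda}{p_j}\Big\}.
\end{equation}

\emph{Step 2: payoffs.} Replace $p_J=1$ by a number in $(p_{J-1},1)$, leaving $\psi_j$, $\lambda$, $h_l$ and $m_j$ unchanged. The numbers $s_{lj}=\sigma_l\psi_j+\lambda/p_j-h_l$ remain nonnegative. Let the \emph{type} $\xi\in\{0,1\}^J$ have independent coordinates with $\Pr(\xi_j=1)=p_j$. With $e_j$ the $j$th unit vector and $\mathbf 1$ the vector of ones, define
$$
f_0(\xi)=\frac{1\{\xi=\mathbf1\}}{\Pr(\xi=\mathbf1)},\qquad f_j(\xi)=\frac{p_j1\{\xi=e_j\}}{\Pr(\xi=e_j)},\qquad\Phi_l=h_l-\lambda f_0+\sum_{j=1}^Js_{lj}f_j.
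$$
Put $\Phi_{\bar l+1}=0$ and $g_l=(\Phi_l-\Phi_{l+1})/\beta_l$. We have $E[f_0\mid\xi_j=1]=1/p_j$ and $E[f_i\mid\xi_j=1]=1\{i=j\}$ for $i\ge1$. So $E[\Phi_l\mid\xi_j=1]=\sigma_l\psi_j$, and
\begin{equation}\label{eq:cond}
E[g_l\mid\xi_j=1]=\psi_j\qquad\text{for all $l$ and $j$}.
\end{equation}
Moreover, $E\Phi_l=h_l-\lambda+\sum_jp_js_{lj}$. Hence $|Eg_l|\le M$ for a constant $M$ that does not depend on $p_J$. Since $A(\{1\})=0$, \eqref{eq:dual} allows us to fix $p_J$ so close to one that
$$
V_A=\sum_j\psi_jm_j+M\,A((p_J,1])<\kappa V_B.
$$

\emph{Step 3: the decision problem.} Choose positive integers $N_\tau$ so that the numbers $\Pr(\xi=\tau)/N_\tau$, $\tau\in\{0,1\}^J$, are distinct. Under the prior, draw $N_\tau$ independent uniform points in $(0,1)$ for each $\tau$. Let $X\equiv x$ and $Y_0\equiv0$. A person of type $\tau$ has $Y_1$ equal to one of the $N_\tau$ points, chosen uniformly. The type of an atom of $Y_1$ can be read from its mass, so it is a function of $\theta$. An action is either to abstain, with gain zero, or to name a pair $(y,l)$. The pair gains $g_l(\tau)$ if $y$ is an atom of type $\tau$, and gains zero if $y$ is not an atom. Gains are bounded, and every action has prior expected gain zero.

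For $A$, use the following exogenous model. If $P\in(p_{j-1},p_j]$, a person is treated with probability $\xi_jP/p_j$. If $P>p_J$, a person is treated with probability $P$. Given one observation, any point other than the outcome of a treated person is an atom with posterior probability zero. Under the prior, $Y_1$ is uniform and independent of $(\xi,P,D)$. So the posterior law of a treated person's type is the law of $\xi$ given $\xi_j=1$ if $P\in(p_{j-1},p_j]$, and is the unconditional law if $P>p_J$. By \eqref{eq:cond}, no rule has expected gain above $V_A$.

For $B$, name $(Y,l)$ if $D=1$ and $P\in I_l$, and abstain otherwise. Take any structure with parameter $\theta$. Let $q_l$ be the measure on types given by $q_l(\tau)=\Pr(D=1,\ Y_1\text{ has type }\tau\mid P\in I_l)$, and let $q_0=0$. The measure $q_l$ has mass $b_l$ and is bounded by the law of $\xi$. By threshold crossing, it is nondecreasing in $l$. Summation by parts and the inequality $\Phi_l\ge h_l-\lambda f_0$ show that the expected gain is
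$$
\sum_l\beta_l\int g_l\,dq_l=\sum_l\int\Phi_l\,d(q_l-q_{l-1})\ge\sum_lh_l(b_l-b_{l-1})-\lambda\int f_0\,dq_{\bar l}\ge V_B.
$$
Since $\kappa V_B>V_A$, Lemma \ref{lem:dilute} completes the proof.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[Embedding]\label{lem:embed}
Let $\mu$ and $\lambda$ be finite measures on $[0,1]$.
\begin{enumerate}
\item[(i)] If $\int T\,d\mu\le\int T\,d\lambda$ for all $T\in\mathcal T(\Pi)$, then some $K\in\mathcal K$ fixes $\Pi$ and satisfies $\mu K\le\lambda$.
\item[(ii)] If $\mu$ has mass at most one and $\int(p-t)_+d\mu\le\int(p-t)_+d\lambda$ for all $t\in[0,1]$, then some $K\in\mathcal K$ satisfies $\mu K\le\lambda+\delta_0$.
\end{enumerate}
If $\mu$, $\lambda$ and the points of $\Pi$ are Borel functions of $x$, then $K$ can be chosen to be one as well.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closed convex cone of continuous functions on $[0,1]$ that are convex between consecutive points of $\Pi$.

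\emph{Step 1: $\int\phi\,d\mu\le\int\phi\,d\lambda$ for every nonnegative $\phi\in\mathcal C$.} By uniform approximation we may take $\phi$ piecewise linear. Between consecutive points $\pi<\pi'$ of $\Pi$, it is a nonnegative combination of the half-tents
$$
\frac{(b-p)_+}{b-\pi}\quad(\pi<b\le\pi')\qquad\text{and}\qquad\frac{(p-a)_+}{\pi'-a}\quad(\pi\le a<\pi').
$$
To see this, expand $\phi$ around a minimizer, and write the constant one as the sum of the two widest half-tents. The coefficients of the first kind sum to $\phi(\pi)$, and those of the second kind sum to $\phi(\pi')$. At an interior point of $\Pi$, the left and right halves thus have the same total weight and can be paired into tents. So $\phi$ is a nonnegative combination of tents.

\emph{Step 2: some measure $\eta$ with $0\le\eta\le\lambda$ satisfies $\int\phi\,d\eta\ge\int\phi\,d\mu$ for all $\phi\in\mathcal C$.} The set $\{\eta-\mu:0\le\eta\le\lambda\}$ is convex and weak$^*$ compact. If it missed the dual cone of $\mathcal C$, separation and the bipolar theorem would give $\phi\in\mathcal C$ with $\int\phi\,d\eta<\int\phi\,d\mu$ for all such $\eta$. But $\phi_+\in\mathcal C$. By Step 1, the choice $\eta=1\{\phi>0\}\lambda$ gives $\int\phi\,d\eta=\int\phi_+d\lambda\ge\int\phi_+d\mu\ge\int\phi\,d\mu$, a contradiction.

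\emph{Step 3: $\mu K=\eta$ for some $K\in\mathcal K$ that fixes $\Pi$.} We follow \citet{cw}. For $t\in\mathbb R$, write $c_\mu(t)=\int(p-t)_+d\mu$. Step 2 gives $c_\mu\le c_\eta$. Equality holds on $\Pi$ and outside $(0,1)$, since for such $t$ the function $-(p-t)_+$ is also in $\mathcal C$. Let $\ell_1,\ell_2,\dots$ be supporting lines of the convex function $c_\eta$ at a dense set of points.

Start from $\mu_0=\mu$, and suppose that $c_{\mu_{k-1}}=\max\{c_\mu,\ell_1,\dots,\ell_{k-1}\}$. The set where $\ell_k>c_{\mu_{k-1}}$ is either empty or an open interval $(a,b)\subset(0,1)\setminus\Pi$. In the first case put $\mu_k=\mu_{k-1}$. In the second put $\mu_k=\mu_{k-1}K_{ab}$. Then $c_{\mu_k}$ agrees with $c_{\mu_{k-1}}$ outside $(a,b)$, and it is affine on $[a,b]$ because $\mu_k$ has no mass in $(a,b)$. In both cases $c_{\mu_k}=\max\{c_{\mu_{k-1}},\ell_k\}$.

It follows that $c_{\mu_k}\to c_\eta$ pointwise, and so $\mu_k\to\eta$ weakly. By the compactness of $\mathcal K$, the successive products of kernels have a limit point $K$. It fixes $\Pi$ and satisfies $\mu K=\eta\le\lambda$. This proves (i).

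For (ii), apply (i) with $\Pi=\{0,1\}$ to $\mu$ and $\lambda+\delta_0$. Tents with peak at one are covered by the hypothesis. Tents with peak at zero satisfy $\int T\,d\mu\le1=T(0)$.

Finally, the conditions $\mu K\le\lambda$ and $K(\pi_j,\cdot)=\delta_{\pi_j}$ are jointly closed in $(\mu,\lambda,(\pi_j),K)$, and $\mathcal K$ is a compact metric space. The Kuratowski--Ryll-Nardzewski theorem gives a Borel selection.
\end{proof}

\begin{lemma}[Dilution]\label{lem:dilute}
In the setting of Theorem \ref{thm:main} or of Theorem \ref{thm:mono}, fix $x$, a prior on models for $A$ with $X\equiv x$, and a bounded gain $g(\theta,a)$ that vanishes for one action $a_0$. Suppose that
\begin{enumerate}
\item[(i)] every action has nonpositive prior expected gain;
\item[(ii)] every rule based on one observation from $A$ has prior expected gain at most $V_A$; and
\item[(iii)] some rule based on one observation from $B$ has expected gain at least $v(\theta)$ under every structure with parameter $\theta$, where $v$ is bounded and has prior mean at least $V_B$.
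\end{enumerate}
If $\kappa V_B>V_A$, then for no $n$ does $A$ replace $B$ at rate $\kappa$ and size $n$.
\end{lemma}

\begin{proof}
Give the original population a known share $w$. Give everyone else the covariate value $x'\ne x$ and $Y_0=Y_1=0$. Use the loss $\sup g-g$, evaluated at the parameter of the subpopulation with $X=x$. The resulting class restricts only $\theta$, so it is stable. Observations with $X=x'$ have a known law.

Fix $n$ and let $w\to0$. A sample from $A$ contains exactly one observation with $X=x$ with probability $nw+O(w^2)$, and more than one with probability $O(w^2)$. By (i) and (ii), every rule has prior expected gain at most $nwV_A+O(w^2)$.

For an $(n,\kappa)$-sample from $B$, apply the rule in (iii) if exactly one observation has $X=x$, and choose $a_0$ otherwise. Its expected gain is at least $n\kappa w\,v(\theta)-O(w^2)$ under every structure with parameter $\theta$. A rule for $A$ with a risk function that is nowhere larger would have prior expected gain at least $n\kappa wV_B-O(w^2)$. This is impossible for small $w$.
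\end{proof}

\end{document}
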